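# On the Number of Observations Needed to Sample a Quasi-Posterior under Partial Identification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under partial identification, a quasi-posterior is close to the prior truncated to an estimated identification region. Jiang (2016) proposed this approximation as a computational shortcut. We determine how much data access can be saved. We consider finitely many bounded moment inequalities, a flat prior on their slack, and a region with positive prior mass and a regular boundary. Samplers must be accurate over a nonparametric class and receive no precomputed statistics.

For one draw with total variation error $\varepsilon\to0$, the best sampler reads on average order $1/\varepsilon$ of the $n$ observations if $\varepsilon\ge n^{-1/2}$. Otherwise it reads order $\min\{n,\sqrt{n(1+L)}\}$, where $L=\log\{1/(\varepsilon\sqrt n)\}$. These orders are the same for the quasi-posterior and the truncated prior. When $L\to\infty$ and $L=o(n)$ we find the exact constant. The truncated prior then needs *twice* as many reads as the covariance-weighted quasi-posterior it approximates. For an interval median regression model, we also prove a lower bound that allows a precomputed summary.

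*Some key words:* Lower bound, moment inequalities, partial identification, quasi-posterior, subsampling, total variation.

MSC2020 Classification Codes: 62F15, 62L10, 65C05.

## 1 Introduction

Jiang (2016, Theorem 1) showed that a partially identified quasi-posterior converges in total variation to a truncated prior. The first application he lists is computational: instead of simulating the posterior, one can draw from the prior restricted to the set where the sample moment inequalities hold. He also notes that the weight matrix of the quasi-likelihood has no effect on the limit for the parameter of interest.

Checking the sample inequalities at a proposed point still takes a pass through all $n$ observations. We ask how far this cost can be reduced by any algorithm, and whether truncation helps. The cost is the expected number of observations read to produce one draw with total variation error $\varepsilon$.

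We work with bounded moments, a flat prior on the slack, and the regularity conditions of Section 3. There are three findings.

1. (The order of the cost.) Without preprocessing, we give matching upper and lower bounds for every sequence $\varepsilon\to0$. At $\varepsilon=n^{-1/2}$, order $\sqrt n$ reads are necessary and sufficient. At every such sequence, the quasi-posterior and the truncated prior have costs of the same order.

2. (The exact constant.) When $\varepsilon$ is of smaller order than $n^{-1/2}$, but not exponentially small, the constant is an explicit integral over the boundary of the identification region. It depends on the weight matrix through an arctangent. Truncation gives the largest value, which is exactly twice the value for the sample covariance weight.

3. (Preprocessing.) In an interval median regression model, a precomputed summary of $n^{o(1)}$ bits cannot bring the worst-case cost at accuracy $n^{-1/2}$ below $n^{1/2-o(1)}$.

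The lower bounds cover all adaptive randomized algorithms, whatever their running time.

### 1.1 Related works

The quasi-posterior considered here goes back to Liao and Jiang (2010). Limit theorems under partial identification are given by Moon and Schorfheide (2012) for likelihoods with a reduced form, by Jiang (2016) for quasi-likelihoods, and by Chernozhukov, Hansen, Kong and Wang (2025) in growing dimension. They concern the shape of the posterior rather than the data access needed to sample it.

Korattikara, Chen and Welling (2014) and Bardenet, Doucet and Holmes (2014) make acceptance decisions by sequential tests on subsamples. Our order-optimal sampler adapts their idea. Seita, Pan, Chen and Canny (2016) let subsampling noise stand in for the randomness of an acceptance test, and a similar substitution lies behind our factor of two. Producing a coin with a prescribed probability from random reads is the subject of Bernoulli factories (Keane and O'Brien 1994).

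The closest lower bounds we know are the following. Johndrow, Pillai and Smith (2020) bound the cost of subsampling Markov chains, obtaining order $n/\log n$ for point-identified generalized linear models. Their comparison of data sets that agree on the part already read is also our starting point. Zhang, Cooper and De Sa (2020) give worst-case bounds, up to constants, for a class of exact minibatch Metropolis–Hastings methods.

Under partial identification, two typical data sets give nearly the same posterior. The cost is instead determined by the rare draws near the boundary. We are not aware of earlier lower bounds or optimal constants for this problem.

## 2 Examples

### 2.1 Rounded data

Suppose that $EW\le\theta\le EW+1$, where $W$ is bounded with standard deviation $\sigma>0$. Let the prior be uniform on a bounded interval containing $[EW,EW+1]$ in its interior. At accuracy $\varepsilon=1/n$, Theorem 2 gives the asymptotically optimal costs
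$$\pi\sigma\sqrt{n\log n}\qquad\text{and}\qquad \tfrac12\pi\sigma\sqrt{n\log n}.$$
The first is for the prior truncated to $[\bar W,\bar W+1]$. The second is for the quasi-posterior weighted by the sample variance.

### 2.2 Interval quantile regression

Let the conditional median of $Y$ be $\theta_1+\theta_2X$, where we observe only $W=(X,Y^-,Y^+)$ with $Y^-\le Y\le Y^+$. A constant instrument gives the moment functions
$$m_1=\tfrac12-I(Y^+\le\theta_1+\theta_2X),\qquad m_2=I(Y^-\le\theta_1+\theta_2X)-\tfrac12 .$$
Let the prior be uniform on $[-1,1]^2$. Write $\mathcal P_*$ for the class of laws under which:

- $X=\pm1$ with equal probabilities;
- $Y^-=Y^+-4$;
- given $X$, the variable $Y^+$ has a density on $[-2,2]$ with values in $[1/8,3/8]$.

This class is used in Theorem 3.

### 2.3 Bayesian moment inequalities

Both examples have the following form. The data $D=(W_1,\dots,W_n)$ are iid with law $P$, and the model is $E_Pm(W,\theta)\ge0$ componentwise. The parameter $\theta$ is Euclidean, with prior $\Pi$. The function $m$ is jointly measurable with values in $[-1,1]^d$; any other bound can be handled by rescaling.

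Let $\bar m(\theta)$ and $\hat\Sigma(\theta)$ be the sample mean and covariance of the moments, with divisor $n$. For fixed $a,\gamma\ge0$, take the weight matrix
$$v=aI+\gamma\hat\Sigma(\theta).$$
Integrating the Gaussian quasi-likelihood against a flat prior for the slack on $[0,\infty)^d$ gives the quasi-posterior
$$Q_D(d\theta)=\frac{G(\theta)\Pi(d\theta)}{B},\qquad G(\theta)=\Pr\{\bar m(\theta)+\xi/\sqrt n\ge0\mid D\},\qquad B=\int G\,d\Pi,\tag{1}$$
where $\xi\sim N(0,v)$ given $D$. We set $Q_D=\Pi$ if $B=0$.

The usual weights are $v=I$ and $v=\hat\Sigma$. The choice $v=0$ gives $G=I(\bar m\ge0)$, which is the truncated prior of Jiang (2016, Remark 3).

## 3 A general framework

A *sampler* is a randomized algorithm that reads observations at adaptively chosen indices and returns a point $\vartheta$. Let $N$ be its number of reads, and let $S_D$ be the law of $\vartheta$ given $D$. Arithmetic and random variate generation are free. We write $\|\cdot\|$ for total variation distance, taken as a supremum over events.

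A sampler is *$\varepsilon$-accurate* on a class $\mathcal P$ if
$$\sup_{P\in\mathcal P}E_P\|S_D-Q_D\|\le\varepsilon .$$
Fix $P_0\in\mathcal P$, with expectation $E_0$. Let $\mathcal N_v(n,\varepsilon)$ be the infimum of $E_0N$ over all $\varepsilon$-accurate samplers. The infimum includes samplers designed specially for $P_0$.

Put $\Delta_P(\theta)=\min_jE_Pm_j(W,\theta)$. The first condition quantifies Jiang's assumptions on the prior mass of the region and of its boundary.

**Condition 1.** (On the class.) *There are $b,\kappa>0$ such that, for all $P\in\mathcal P$ and $u>0$,*
$$\Pi(\Delta_P\ge b)\ge b,\qquad \Pi(|\Delta_P|\le u)\le\kappa u .$$

Let $\lambda_j(\theta)$ and $\sigma_j^2(\theta)$ be the mean and variance of $m_j(W,\theta)$ under $P_0$. Let $B_0=\Pi(\lambda\ge0)$, and define the faces
$$F_j=\{\lambda_j=0,\ \lambda_l>0\text{ for all }l\ne j\}.$$

**Condition 2.** (On the boundary under $P_0$.)

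*(a) The map $\theta\mapsto m(\cdot,\theta)$ is continuous in $L_2(P_0)$. Each $\lambda_j$ is continuously differentiable, with nonzero gradient at its zeros in the support of $\Pi$.*

*(b) The prior has a bounded, compactly supported density $p$, which is continuous at almost every point of each surface $\{\lambda_j=0\}$.*

*(c) Let $\nu_j$ be $p/|\nabla\lambda_j|$ times surface measure on $\{\lambda_j=0\}$ (counting measure if $\theta$ is scalar). Then $\nu_j(\lambda_l=0)=0$ for $l\ne j$, and*
$$\Gamma=\frac1{B_0}\sum_j\int_{F_j}\sigma_j\,d\nu_j>0 .$$

**Condition 3.** (On richness of the class.) *There is a set $\Psi$ of bounded mean-zero functions, dense among the mean-zero elements of $L_2(P_0)$, such that for each $\psi\in\Psi$ the law $(1+h\psi)P_0$ belongs to $\mathcal P$ for all sufficiently small $|h|$.*

Throughout, $L=\log\{1/(\varepsilon\sqrt n)\}$, with $L=\infty$ if $\varepsilon=0$.

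**Theorem 1.** *Under Conditions 1–3, for fixed $a,\gamma\ge0$ and every sequence $0\le\varepsilon=\varepsilon_n\to0$,*
$$\mathcal N_v(n,\varepsilon)\asymp r_n:=\begin{cases}1/\varepsilon,&\varepsilon\ge n^{-1/2},\\[2pt] \min\{n,\sqrt{n(1+L)}\},&\varepsilon<n^{-1/2}.\end{cases}$$

**Theorem 2.** *Assume Conditions 1–3, and let $L\to\infty$ with $L=o(n)$. Put $w_j=(a+\gamma\sigma_j^2)^{1/2}$. Then*
$$\frac{\mathcal N_v(n,\varepsilon)}{\sqrt{2nL}}\longrightarrow\Gamma_v:=\frac1{B_0}\sum_j\int_{F_j}\sigma_j\arctan\Big(\frac{\sigma_j}{w_j}\Big)\,d\nu_j,\tag{2}$$
*where the arctangent is read as $\pi/2$ if $w_j=0$. In particular, $\Gamma_0=\pi\Gamma/2$ and $\Gamma_{\hat\Sigma}=\pi\Gamma/4$, so that*
$$\mathcal N_0(n,\varepsilon)/\mathcal N_{\hat\Sigma}(n,\varepsilon)\to2 .$$

**Theorem 3.** *In the model of Section 2.2, give the sampler an arbitrary $s$-bit function of $D$ free of charge. Suppose that it is $\varepsilon$-accurate on $\mathcal P_*$, and put $\bar N=\sup_{P\in\mathcal P_*}E_PN$. Then*
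$$(s+1)^2(\bar N+1)\ge c\min(1/\varepsilon,\sqrt n),$$
*where $c>0$ depends only on $a$ and $\gamma$.*

**Remark 1.** The proof explains the arctangent. Put $t=\sqrt{2L/n}$. Before returning a point near $F_j$ with slack $\lambda_j(\theta)=xt>0$, a sampler must asymptotically read the fraction
$$f_j(\theta,x)=\frac{\sigma_j^2}{\sigma_j^2+(x+w_j)^2}\tag{3}$$
of the data, and $\int_0^\infty f_j\,dx=\sigma_j\arctan(\sigma_j/w_j)$. A truncated prior gives no mass to points that the unread data might exclude. The Gaussian tail of a quasi-posterior allows some such points, and this acts as extra slack $w_jt$.

**Remark 2.** Let $\Pi_P$ be the prior conditioned on $\{\Delta_P\ge0\}$, which is Jiang's nonrandom limit. By (6) below, its expected distance from $Q_D$ is $O(n^{-1/2})$. So when $\varepsilon\to0$ and $\varepsilon\sqrt n\to\infty$, the order $1/\varepsilon$ is optimal for this target too.

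**Remark 3.** Theorem 3 does not extend to models with a linear reduced form. Suppose that $m(w,\theta)=A(\theta)\phi(w)$ for a bounded matrix $A$ and a bounded vector $\phi$, as in linear interval regression with bounded variables. The sample mean of $\phi$ can be stored to precision $1/n$ in $O(\log n)$ bits. By (6) and (7), truncating the prior with this summary has error $O(n^{-1/2})$ and needs no further reads.

## 4 Proofs

### 4.1 Preliminary bounds

The letters $c,C$ denote positive constants. Put $\bar v=1+a+\gamma$ and $\Delta(\theta)=\min_j\bar m_j(\theta)$.

We use Hoeffding's bound: an average of $k$ independent variables in $[-1,1]$ is sub-Gaussian with variance proxy $1/k$. Since $v_{jj}\le a+\gamma$, it gives
$$E_P|G-I(\Delta_P\ge0)|\le d\exp\{-n\Delta_P^2/(2\bar v)\}.\tag{4}$$
For nonnegative functions $g,h$ with positive integrals, the triangle inequality gives, as in Jiang (2016),
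$$\Big\|\frac{g\,\Pi}{\int g\,d\Pi}-\frac{h\,\Pi}{\int h\,d\Pi}\Big\|\le\frac{\int|g-h|\,d\Pi}{\int h\,d\Pi}.\tag{5}$$

Integrate (4) over $\{\Delta_P\ge b\}$ and apply Markov's inequality. Then integrate it over all $\theta$, using Condition 1. Uniformly on $\mathcal P$, we obtain
$$P(B<b/2)\le Ce^{-cn},\qquad E_P\|Q_D-\Pi_P\|\le Cn^{-1/2}.\tag{6}$$
In the same way, $B\to B_0$ in $P_0$-probability, and $P_0(B<B')\le Ce^{-cn}$ for each fixed $B'<B_0$.

For nonincreasing $g\ge0$ we have
$$g(|\Delta|)\le g(|\Delta_P|/2)+g(0)\,I(|\Delta-\Delta_P|>|\Delta_P|/2).$$
The last event has probability at most $2de^{-n\Delta_P^2/8}$. Hence
$$E_P\int g(|\Delta|)\,d\Pi\le C\Big\{\frac{g(0)}{\sqrt n}+\int_0^\infty g(y)\,dy\Big\},\tag{7}$$
where $C$ depends only on $d$ and $\kappa$.

Let $\chi(\theta,x)\ge0$ be bounded, continuous, and zero for large $|x|$. Under Condition 2, we may use $\lambda_j$ as a local coordinate. Dominated convergence then gives
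$$t^{-1}\int\chi(\theta,\lambda_j(\theta)/t)\,d\Pi\to\iint\chi\,d\nu_j\,dx\qquad(t\downarrow0).\tag{8}$$
If $\chi$ is only upper semicontinuous, the right side bounds the upper limit.

For the lower bounds, we count only distinct reads. List the observations in the order they are read, followed by the unread ones. This list is again iid and independent of the sampler's random seed. We may therefore take the sampler to read $W_1,W_2,\dots$ in order, provided that we apply accuracy only to functions $\varphi(D,\theta)\in[0,1]$ that are symmetric in the observations. For such functions, accuracy and (6) give
$$E_P\int\varphi\,dQ_D-\varepsilon\ \le\ E_P\varphi(D,\vartheta)\ \le\ \varepsilon+Ce^{-cn}+C\int E_P(\varphi G)\,d\Pi .\tag{9}$$

For the upper bounds, $\hat\Delta_k$ denotes the smallest coordinate of the average of $m(W_i,\theta)$ over $k$ fresh indices, drawn uniformly with replacement. Given $D$,
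$$\Pr(|\hat\Delta_k-\Delta|\ge y)\le2de^{-ky^2/2}.$$

### 4.2 Proof of the lower bound in Theorem 2

Put $t=\sqrt{2L/n}$. Then $t\to0$, $t\sqrt n\to\infty$, $\varepsilon=o(te^{-L})$, and $e^{-cn}=o(\varepsilon)$. Fix a sequence of $\varepsilon$-accurate samplers.

**Lemma 1.** *Let $\theta_0\in F_j$, $x>0$ and $0<f<f_j(\theta_0,x)$. There is a neighborhood $U$ of $\theta_0$ such that, with $A=\{\theta\in U:0\le\lambda_j(\theta)\le xt\}$,*
$$P_0(\vartheta\in A,\ N\le fn)=o(t).$$

*Proof.* By (3), $\sigma_j(\theta_0)>0$, and there is $z>x+w_j(\theta_0)$ with $z^2f/(1-f)<\sigma_j^2(\theta_0)$. Choose $\psi\in\Psi$ close in $L_2$ to $-z\,m_j(\cdot,\theta_0)/\sigma_j^2(\theta_0)$. Then there are $\delta>0$ and a neighborhood $U$ such that
$$\frac{f}{1-f}E_0\psi^2\le1-2\delta,\qquad E_0\{\psi\,m_j(\cdot,\theta)\}\le-x-w_j(\theta)-\delta\quad(\theta\in U).\tag{10}$$
Shrink $U$ so that the other $\lambda_l$ are bounded away from zero on it. Then $\Pi(A)\le Ct$.

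Let $k=\lfloor fn\rfloor$ and $\mathcal E=\{\vartheta\in A,N\le k\}$. Suppose that $P_0(\mathcal E)\ge ct$ along a subsequence.

*Step 1: the first $k$ observations are typical, even given $\mathcal E$.* For a bounded function $\phi(w,\theta)$, put
$$Z_k(\theta)=\sum_{i\le k}\{\phi(W_i,\theta)-E_0\phi(W,\theta)\}.$$
By (9) and Chebyshev's inequality at each fixed $\theta$,
$$P_0(\vartheta\in A,\ |Z_n(\vartheta)|>y\sqrt n)\le o(t)+Ct/y^2 .$$
The event $\mathcal E$, and the value of $\vartheta$ on it, depend only on the seed and the first $k$ observations. Therefore
$$P_0(|Z_n(\vartheta)-Z_k(\vartheta)|>y\sqrt n\mid\mathcal E)\le C/y^2 .$$
Together these show that $Z_k(\vartheta)=O_p(\sqrt n)$ conditionally on $\mathcal E$.

*Step 2: change the remaining observations.* Write $P_h=(1+h\psi)P_0$ and $t'=t/(1-f)$. Let
$$R=P_0^k\otimes P_{t'}^{n-k}.$$
Then $R(\mathcal E)=P_0(\mathcal E)$, and the conclusion of Step 1 holds under $R(\cdot\mid\mathcal E)$.

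Under this conditional law, Chebyshev's inequality for the last $n-k$ terms gives, at $\theta=\vartheta$,
$$n^{-1}\sum_{i\le n}\phi(W_i,\theta)=E_0\phi(\cdot,\theta)+tE_0\{\psi\phi(\cdot,\theta)\}+O_p(n^{-1/2}).$$
Apply this to $m_j$ and $m_j^2$. It shows that $v_{jj}(\vartheta)=w_j^2(\vartheta)+o_p(1)$. By (10), it also shows that $\bar m_j(\vartheta)\le-\{w_j(\vartheta)+\delta/2\}t$ with probability tending to one. The Gaussian tail bound then gives $G(\vartheta)\le e^{-L}$ with probability tending to one.

*Step 3: compare with an iid law.* Under $R(\cdot\mid\mathcal E)$,
$$\sum_{i\le k}\psi(W_i)=O_p(\sqrt n),\qquad\sum_{i>k}\psi(W_i)=ntE_0\psi^2+O_p(\sqrt n),$$
and the average of $\psi^2$ over either block tends to $E_0\psi^2$. Taylor expansion yields
$$\begin{aligned}\log\frac{dR}{dP_t^n}&=\sum_{i>k}\log\{1+t'\psi(W_i)\}-\sum_{i\le n}\log\{1+t\psi(W_i)\}\\&=\frac{nt^2}{2}\Big(\frac1{1-f}-1\Big)E_0\psi^2+o_p(L).\end{aligned}$$
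By (10), this is at most $(1-\delta)L$ with probability tending to one. Hence
$$P_t^n\{\vartheta\in A,\ G(\vartheta)\le e^{-L}\}\ge ct\,e^{-(1-\delta)L}.$$
But $P_t\in\mathcal P$ for large $n$, so (9) bounds the left side by $Cte^{-L}$. This is a contradiction. Q.E.D.

Let $\chi_j\ge0$ be continuous, with compact support in the open set
$$O_j=\{(\theta,x):x>0,\ \sigma_j(\theta)>0,\ \lambda_l(\theta)>0\text{ for }l\ne j\},$$
and with $\chi_j<f_j$ on $O_j$. Put $X_j=\chi_j(\vartheta,\lambda_j(\vartheta)/t)$.

At each support point $(\theta_0,x_0)$ with $\lambda_j(\theta_0)=0$, choose $x>x_0$ and $f$ with $\chi_j(\theta_0,x_0)<f<f_j(\theta_0,x)$. Lemma 1 applies on a neighborhood of this point on which $\chi_j<f$. By compactness, finitely many such neighborhoods contain all support points of the form $(\theta,\lambda_j(\theta)/t)$ once $t$ is small. Thus $P_0(N<nX_j)=o(t)$.

For large $n$ at most one $X_j$ is nonzero, so
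$$E_0N\ge n\sum_jE_0X_j-o(nt).$$
By (4), $G/B\to1/B_0$ in probability, uniformly over the $\theta$ with $\chi_j(\theta,\lambda_j/t)>0$. Then (8) and (9) give
$$\liminf t^{-1}E_0X_j\ge B_0^{-1}\iint\chi_j\,d\nu_j\,dx .$$
Let $\chi_j$ increase to $f_j$ on $O_j$. Since $nt=\sqrt{2nL}$, the lower bound in (2) follows. Q.E.D.

### 4.3 Proof of the upper bound in Theorem 2

The sampler proposes $\theta\sim\Pi$ and accepts it with probability very nearly proportional to $G(\theta)$. An early test does most of the accepting. An occasional full read restores the mass that the test wrongly rejects.

Keep $t=\sqrt{2L/n}$, and fix $0<\zeta<\eta\le2^{-10}/\bar v$. Constants may now depend on $\eta$ and $\zeta$. For fixed $D$ and $\theta$, write
$$\mu=\bar m(\theta),\qquad u=\sqrt n|\Delta|,\qquad\omega(y)=\min(1,y^{-3/2}).$$
Since $u\le\sqrt n$, we have $e^{-cn}\le C\omega(u)$.

#### 4.3.1 A rough estimate

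**Lemma 2.** *For all $D$ and $\theta$, one procedure reads on average at most $Cn\omega(u)$ observations and returns $\hat\Delta$ with*
$$\Pr(|\hat\Delta-\Delta|>\eta|\Delta|)\le\min\{1/2,\,C\omega(u)\}.$$

*Proof.* For $k=1,2,4,\dots$ with $k<n$, put $\rho_k^2=(4/k)\log(8dn/k)$. Return the first $\hat\Delta_k$ with $\eta|\hat\Delta_k|\ge2\rho_k$. If there is none, read everything and return $\Delta$.

An inaccurate stop at $k$ forces $|\hat\Delta_k-\Delta|\ge\max(\rho_k,\eta|\Delta|)$. This has probability at most $\{k/(4n)\}e^{-k\eta^2\Delta^2/4}$. The sum over dyadic $k<n$ is at most $\min(1/2,C/u^2)$.

The cost never exceeds $3n$, so assume $u>1$. If $k\ge C'n\omega(u)$ with $C'$ large, then $4\rho_k\le\eta|\Delta|$. The procedure passes such a stage with probability at most $2de^{-k\Delta^2/8}$. Summing over stages bounds the mean cost by $Cn\omega(u)+C/\Delta^2\le Cn\omega(u)$. Q.E.D.

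#### 4.3.2 The early test

Obtain $\hat\Delta$ from Lemma 2, and put $x=\hat\Delta/t$.

(a) If $x\le0$, reject.

(b) If $x>1/\eta$, take $k=\lceil nx^{-3/2}\rceil$ and accept exactly when $\hat\Delta_k\ge\hat\Delta/2$.

(c) If $0<x<\eta$, read everything and accept with probability $G$.

(d) If $\eta\le x\le1/\eta$, draw a pilot sample of $\lceil\eta^2n\rceil$ indices with replacement. For each $l$, form plug-in estimates of
$$\mu_l,\qquad s_l=\Big\{n^{-1}\sum_im_l(W_i,\theta)^2\Big\}^{1/2},\qquad\sqrt{v_{ll}} .$$
Let $j$ have the smallest estimated mean. If another estimated mean is below $2\zeta$, proceed as in (c).

Otherwise, let $s$ be the estimate of $s_j$ plus $\zeta$. Let $w$ be the positive part of the estimate of $\sqrt{v_{jj}}$ minus $\zeta$. Set
$$z=(1-3\eta)x+w,\qquad f=\frac{s^2}{s^2+z^2}.$$
Read each observation independently with probability $f$. Let $T$ be $(nf)^{-1}$ times the sum of $m_j(W_i,\theta)$ over these reads. If $T\ge(1-2\eta)xt$, accept with probability $1-1/L$. Otherwise reject.

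Call the pilot *accurate* if all its errors are at most $\zeta$. This fails with probability at most $Ce^{-cn}$. Given an accurate pilot, $T$ has mean $\mu_j$ and variance $(1-f)s_j^2/(nf)\le z^2/n$, and its centered summands are bounded by $1/(nf)$. Bernstein's inequality gives, for $y>0$,
$$\Pr\{\pm(T-\mu_j)\ge yt\}\le\exp\Big\{-\frac{Ly^2}{z^2+yt/(3f)}\Big\}.\tag{11}$$
Both $f$ and $z$ lie between positive constants. So for bounded $y$, the denominator is $z^2\{1+o(1)\}$ uniformly.

**Lemma 3.** *Let $\alpha$ be the acceptance probability of the early test, given $D$ and $\theta$. For large $n$, uniformly in $D$ and $\theta$,*
$$G-\alpha\le C\omega(u),\qquad\alpha-G\le Ce^{-(1+c)L}\,\omega(|\Delta|/t).$$

*Proof of the first bound.* If $\Delta\le0$, then $G\le e^{-u^2/(2\bar v)}\le C\omega(u)$.

Let $\Delta>0$. At a loss of $C\omega(u)$, we may assume that the rough estimate and the pilot are accurate. Then $\hat\Delta>0$ and $\Delta\ge(1-\eta)\hat\Delta$. The full reads accept with probability exactly $G$.

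In (b), rejection has probability at most
$$de^{-k\hat\Delta^2/32}\le de^{-L\sqrt x/16}\le de^{-c\sqrt u}\le C\omega(u).$$
In the subsampling branch of (d), $\mu_j\ge(1-\eta)xt$. By (11), rejection has probability at most $1/L+e^{-cL}$. This is at most $C\omega(u)$, because $u\le C\sqrt L$ there.

*Proof of the second bound.* We first show that, for any value of $\hat\Delta$, the conditional acceptance probability is at most $G+e^{-(1+c)L}$. Only (b) and the subsampling branch of (d) need attention.

In (b), if $\Delta\le\hat\Delta/4$, acceptance has probability at most $e^{-L\sqrt x/16}\le e^{-2L}$. If $\Delta>\hat\Delta/4$, then $1-G\le de^{-Lx^2/(16\bar v)}\le de^{-2L}$.

In (d), we may assume that the pilot is accurate, since $L=o(n)$. Then $\mu_l\ge\zeta$ for $l\ne j$, so
$$G\ge G_j-Ce^{-cn},\qquad G_j:=\Pr(\mu_j+\xi_j/\sqrt n\ge0).$$
There are three cases.

- If $\mu_j\ge xt/2$, then $G_j\ge1-e^{-cL}\ge1-1/L$.
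- If $0\le\mu_j<xt/2$, then (11) bounds the acceptance probability by $e^{-cL}\le1/2\le G_j$.
- If $\mu_j=-yt<0$, put $\ell=\min(1,y/w)$, with $\ell=1$ if $w=0$. Then $(1-2\eta)x+y\ge\ell z+\eta x$. By (11), acceptance has probability at most $e^{-(\ell+c)^2L}$.

In the last case we are done if $\ell=1$. If $\ell<1$, use $w\le\sqrt{v_{jj}}$ and the normal tail bound $\Phi(-h)\ge e^{-(h+2)^2/2}$ for $h\ge0$. For large $n$ they give
$$G_j\ge\Phi(-\ell\sqrt{2L})\ge e^{-(\ell+\sqrt{2/L})^2L}\ge e^{-(\ell+c)^2L}.$$
This proves the conditional bound.

It remains to insert the factor $\omega(|\Delta|/t)$. If $\Delta<0$, acceptance requires $\hat\Delta>0$, which has probability at most $C\omega(u)\le C\omega(|\Delta|/t)$. If $\Delta\ge0$, then
$$\alpha-G\le\min\{e^{-(1+c)L},\ de^{-L(\Delta/t)^2/\bar v}\}\le Ce^{-(1+c)L}\omega(\Delta/t).$$
Q.E.D.

#### 4.3.3 Restoring the missing mass

Define a gate as follows. Obtain a fresh $\hat\Delta$ from Lemma 2, and open the gate with probability $\omega(\sqrt n|\hat\Delta|)$. By Lemma 2, its overall probability $\beta$ of opening satisfies $c\omega(u)\le\beta\le C\omega(u)$. Lemma 3 therefore supplies a constant $C_1$ with $G-\alpha\le C_1\beta$.

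For each proposal, run the early test with probability $q=1/(1+C_1)$. Otherwise run the gate, and reject if it stays closed. If it opens, read all the data, which determine $\alpha$, $\beta$ and $G$. Then accept with probability $(G-\alpha)_+/(C_1\beta)$.

The total acceptance probability is exactly
$$q\alpha+q(G-\alpha)_+=q\max(\alpha,G).$$
Return the first accepted proposal, or a prior draw if $n$ proposals are all rejected. By (5)–(7) and Lemma 3, uniformly on $\mathcal P$,
$$E_P\|S_D-Q_D\|\le Ce^{-cn}+Cte^{-(1+c)L}=o(\varepsilon).$$
So the sampler is $\varepsilon$-accurate for large $n$.

#### 4.3.4 The cost

Let $e(\theta)$ be the mean cost of the early test given $D$. Given $D$, the mean number of proposals is at most $1/(qB)$. By (7), the gate and its full reads cost $O(\sqrt n)$ on average per proposal. Thus, for each fixed $B'\in(0,B_0)$,
$$E_0N\le\frac1{B'}E_0\int e\,d\Pi+O(\sqrt n).\tag{12}$$
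Here the event $B<B'$ contributes at most $Cn^2e^{-cn}$.

Rough estimates, and runs with an inaccurate rough estimate or pilot, contribute at most $Cn\omega(u)$ to $e$. This integrates to $O(\sqrt n)$. In the other runs, the costs of (b), of (c), and of the pilot are at most
$$1+n\omega\big(\max\{1/\eta,|\Delta|/(2t)\}\big),\qquad nI(|\Delta|\le2\eta t),\qquad\lceil\eta^2n\rceil I(|\Delta|\le2t/\eta),$$
respectively. By (7), they contribute at most $C_0\sqrt\eta\,nt+O(\sqrt n)$, where $C_0$ does not depend on $\eta$ or $\zeta$.

The rest of (d) is reached only if $0<\Delta\le2t/\eta$. As in the proof of (7), the points with $|\Delta_{P_0}|>4t/\eta$ contribute $O(\sqrt n)$. The remaining points have prior mass $O(t)$. At each of them, $\bar m-\lambda=o_p(t)$ and the empirical second moments are consistent, with probability bounds uniform in $\theta$. Up to a cost of $o(nt)$, we may therefore assume that
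$$y:=\Delta_{P_0}(\theta)/t\in[\eta/2,4/\eta],\qquad(1-3\eta)x\ge(1-5\eta)y .$$

Let $j$ attain $\Delta_{P_0}$. If $\lambda_l>4\zeta$ for all $l\ne j$, then, up to the same negligible cost, the pilot selects $j$, the subsampling branch is used, and
$$f\le\bar f_j(\theta,y):=\frac{(\sigma_j+3\zeta)^2}{(\sigma_j+3\zeta)^2+\{(1-5\eta)y+(w_j-3\zeta)_+\}^2}.$$
Otherwise the cost is at most $n$. Applying (8) and Condition 2(c),
$$\limsup\frac{E_0\int e\,d\Pi}{nt}\le C_0\sqrt\eta+\sum_j\int_{F_j}\int_{\eta/2}^{4/\eta}\Big\{\bar f_j+I\big(\min_{l\ne j}\lambda_l\le4\zeta\big)\Big\}\,dy\,d\nu_j .$$
As $\zeta\downarrow0$, the sum has a limit of at most $B_0\Gamma_v/(1-5\eta)$, by dominated convergence. Now let $\eta\downarrow0$ and $B'\uparrow B_0$ in (12). This completes the proof of Theorem 2. Q.E.D.

### 4.4 Proof of Theorem 1

#### 4.4.1 The upper bound

Fix a small $c_1>0$. If $\varepsilon\le e^{-c_1n}$, then $r_n\asymp n$, and we read everything. Otherwise put $\delta=\varepsilon/C_2$ for a large constant $C_2$, and $K=\min(n,\delta^{-2})$.

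For a proposal $\theta\sim\Pi$, run through $k=1,2,4,\dots\le K$. Stop at the first $k$ with
$$|\hat\Delta_k|>\rho_k,\qquad\rho_k^2=\frac{16\bar v}{k}\log\frac{e}{k\delta^2},$$
and accept exactly when $\hat\Delta_k>0$. If no stop occurs and $K<n$, reject. If no stop occurs and $K=n$, read everything and accept with probability $G$. Let $\alpha$ now denote the acceptance probability of this rule.

Introduce $\Delta^*=\min_j(\bar m_j+\xi_j/\sqrt n)$, independent of the rule given $D$. Then $G=\Pr(\Delta^*\ge0\mid D)$. A stop at $k$ that disagrees with $I(\Delta^*\ge0)$ forces
$$|\hat\Delta_k-\Delta|+|\Delta^*-\Delta|\ge\max(\rho_k,|\Delta|).$$
The left side is at least $y$ with probability at most $4de^{-ky^2/(8\bar v)}$. So such a stop has probability at most $4dk\delta^2e^{-ck\Delta^2}$. By (7), these probabilities integrate and sum to at most $C\delta^2\sqrt K\le C\delta$.

The probability of passing stage $k$ is at most $I(|\Delta|\le2\rho_k)+2de^{-k\Delta^2/8}$. It integrates to at most $C\rho_k$. If $K<n$, the last radius is $O(\delta)$. Consequently
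$$E_P\int|\alpha-G|\,d\Pi\le C\delta,$$
and the mean cost per proposal is at most
$$C\sum_kk\rho_k\le C\sqrt{K\log\{e/(K\delta^2)\}}=O(r_n).$$

On $\{\Delta_P\ge b\}$, the same pointwise bounds and (4) give $E_P(1-\alpha)\le C(\delta^2+e^{-cn})$. This is at most $C\delta^2$ for large $n$ if $c_1$ is small. Hence $\int\alpha\,d\Pi\ge b/2$ except with probability $C\delta^2$.

Allow at most $J=\lceil(2/b)\log(1/\delta)\rceil$ proposals, and return a prior draw if all fail. By (5), the error is at most $C\delta$, with $C$ independent of $C_2$. This is at most $\varepsilon$ when $C_2$ is large. The mean cost is $O(r_n+JK\delta^2)=O(r_n+J)=O(r_n)$. Q.E.D.

#### 4.4.2 The lower bound

We first prove that
$$\mathcal N_v(n,\varepsilon)\ge c\min(1/\varepsilon,\sqrt n).\tag{13}$$
Since $\Gamma>0$, there are $j$, a point $\theta_0\in F_j$ in the support of $\nu_j$, a neighborhood $U$ of $\theta_0$, and $\psi\in\Psi$ with the following properties. On $U$, $E_0\{\psi m_j(\cdot,\theta)\}\ge1$, and the other $\lambda_l$ are bounded away from zero.

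Put $P_h=(1+h\psi)P_0$, and define
$$t=H\max(\varepsilon,n^{-1/2}),\qquad A=\{\theta\in U:t<\lambda_j(\theta)<2t\},$$
where $H$ is a large constant. By (8) and Condition 1, $ct\le\Pi(A)\le Ct$ for large $n$. Under $P_{-3t}$, the $j$th population moment is at most $-t$ on $A$. Since $nt^2\ge H^2$ and $B\le1$, the bounds (4) and (9) give
$$P_0(\vartheta\in A)\ge ct,\qquad P_{3t}(\vartheta\in A)\le Ct,\qquad P_{-3t}(\vartheta\in A)\le Ct/H,$$
with constants independent of $H$.

Let $k=\lfloor t^{-2}\rfloor$ and $\mathcal E=\{\vartheta\in A,N\le k\}$. Apply the Cauchy–Schwarz inequality to the likelihood ratios of the first $k$ observations:
$$P_0(\mathcal E)\le(1-9t^2\sup\psi^2)^{-k/2}\sqrt{P_{3t}(\mathcal E)P_{-3t}(\mathcal E)}\le Ct/\sqrt H .$$
For large $H$, it follows that $P_0(N>k)\ge ct$. Thus $E_0N\ge c/t$, which is (13).

Now suppose that $\mathcal N_v/r_n\to0$ along a subsequence. By (13), $L\to\infty$ along it, and $1+\mathcal N_v^2/n=o(\min(L,n))$. Let $L'$ be the geometric mean of $1+\mathcal N_v^2/n$ and $\min(L,n)$. Then
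$$L'\le L,\qquad L'\to\infty,\qquad L'=o(n),\qquad\mathcal N_v=o(\sqrt{nL'}).$$
Relaxing the accuracy to $e^{-L'}/\sqrt n$ cannot increase the cost. This contradicts Theorem 2, since $\Gamma_v>0$. Q.E.D.

### 4.5 Proof of Theorem 3

We show that repeated draws reveal more bits about $P$ than the summary can hold. Put $t=H\max(\varepsilon,n^{-1/2})$, with $H$ a large constant, and $K=48(s+1)$. If $Kt>1/32$, the claim is immediate, so assume otherwise.

*A family of laws.* Let $P_0\in\mathcal P_*$ make $Y^+$ uniform on $[-2,2]$ and independent of $X$. Divide $[0,1]$ into $K$ equal intervals. Let $\tau_l$ be the trapezoidal function supported on the $l$th interval, equal to one on its middle half, with slopes $\pm4K$.

For $z\in\{-1,1\}^K$, define $P_z$ by adding $t\sum_lz_l\tau_l$ to the distribution function of $Y^+$ given $X=1$. Then $P_z\in\mathcal P_*$ and $|dP_z/dP_0-1|\le16Kt$. On the support of the prior,
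$$\Delta_{P_z}(\theta)=-\frac{\theta_1}4-\frac t2\sum_lz_l\tau_l(\theta_1+\theta_2).$$

Let $A_l$ be the set where $|\theta_1|\le t$ and $\tau_l(\theta_1+\theta_2)=1$. These sets are disjoint, and each has prior mass $t/(4K)$. Moreover, $\Pi_{P_z}(A_l)\ge t/(4K)$ if $z_l=-1$, and $\Pi_{P_z}(A_l)=0$ if $z_l=1$.

*Recovering the signs.* Run the sampler $M=\lceil12K/t\rceil$ times, independently given $D$. Guess that $z_l=-1$ exactly when some draw falls in $A_l$. Given $D$, this guess is wrong with probability at most
$$e^{-3}+M|S_D(A_l)-\Pi_{P_z}(A_l)|.$$
Condition 1 holds for $\mathcal P_*$ (Section 5), so (6) applies. The expected number of wrong guesses is at most
$$Ke^{-3}+2M(\varepsilon+Cn^{-1/2})\le K/10$$
when $H$ is large.

Call the experiment successful if it makes at most $K/4$ wrong guesses and at most $4M\bar N$ reads. By Markov's inequality, it succeeds with probability at least $0.35$ under each $P_z$.

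*Removing the summary.* Replace the summary by any one of its $2^s$ values, and stop the experiment before it exceeds $4M\bar N$ reads. Under $P_0$, the likelihood ratio of what it sees has second moment at most $\exp\{4M\bar N(16Kt)^2\}$. Also, any guess is within Hamming distance $K/4$ of at most a fraction $e^{-K/8}$ of the vectors $z$.

Average over $z$, apply the Cauchy–Schwarz inequality, and sum over the summary values. This gives
$$0.35\le2^s\exp(512M\bar NK^2t^2-K/16).$$
Since $K=48(s+1)$, we get $512M\bar NK^2t^2\ge K/32$. As $M\le13K/t$, it follows that $K^2\bar N\ge c/t$. Q.E.D.

## 5 Regularity conditions for the examples

Condition 2 is a smoothness and transversality requirement at the single law $P_0$. It does not require $m(w,\theta)$ to be continuous in $\theta$, so indicator moments are allowed.

Conditions 1 and 3 can be checked together. Assume Condition 2, and suppose that $\theta\mapsto E_0\{\psi m(\cdot,\theta)\}$ is continuously differentiable for a dense set of bounded mean-zero $\psi$. Local coordinates show that the two inequalities in Condition 1 hold, with common constants, for all population moment functions in a $C^1$ neighborhood of $\lambda$. Let $\mathcal P$ consist of all laws satisfying Condition 1 with these constants. Small tilts by $\psi$ stay in the neighborhood, so Condition 3 holds.

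This differentiability holds for every bounded $\psi$ in the rounded data model, and in interval regression with bounded variables and a smooth link. In interval quantile regression with bounded variables and a smooth link, it holds for continuous $\psi$ if the two endpoints have a bounded continuous joint density given the regressors and instruments.

For rounded data, take $m=(\theta-W,\,W+1-\theta)$. Each face is one point, with $\nu_j(F_j)=B_0$. Thus $\Gamma=2\sigma$, which gives the costs in Section 2.1.

For $\mathcal P_*$, we have $m_2=1/2$ on $[-1,1]^2$, so $\Delta_P=E_Pm_1$. This function decreases in $\theta_1$ at rate at least $1/8$, so $\kappa=8$ is valid. It is uniformly Lipschitz and satisfies $\Delta_P(-1,0)\ge1/8$, which gives a common $b>0$.

## 6 Discussions

Partial identification makes a posterior draw much cheaper than a pass through the data, because most draws lie well inside the identification region. Under our conditions this saving is already available for the quasi-posterior itself. Truncation does not improve its order, and in the range of Theorem 2 it doubles the cost relative to the covariance weight. The weight matrix disappears from the limiting distribution, but it remains in the leading term of the sampling cost.

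The results have several limits. The factor of two compares two targets at the same accuracy $\varepsilon=o(n^{-1/2})$. At accuracies of order $n^{-1/2}$ or coarser, we determine only the order of the cost. We count data accesses rather than running time. The sampler of Theorem 1 is a plain sequential test, but the sampler of Theorem 2 computes $\alpha$ and $\beta$ after a full read, and we do not claim that this step is fast. We also do not claim that the power of $s$ in Theorem 3 is optimal. Unbounded moments and nonflat priors on the slack are not treated.
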